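# Quasi-optimality of dynamical approximation at singular points of bounded-rank sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical quasi-optimality estimates for dynamical low-rank approximation contain the inverse of the smallest retained singular value. We remove this dependence for analytic solutions by perturbing the initial value at random. Consider a compact analytic family of solutions of uniformly Lipschitz matrix equations. A perturbation of the size of the best rank-$r$ error gives, with probability at least $1-\delta$, an error at most $C$ times the best error at the same rank. The constant depends on the family, the dimensions, the Lipschitz constant and $\delta$, but not on the singular values. We prove the same for the one-site time-dependent variational principle on tensor trains with linear nearest-neighbour equations, provided the size of the perturbation avoids a set of bounded logarithmic measure. The matrix result is false without the perturbation, and it is false for $C^\infty$ solutions.

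**Key words.** low-rank matrices, tensor trains, dynamical low-rank approximation, desingularization

**AMS subject classifications.** 65F30, 65L70, 15A69

## 1. Introduction

Let $\mathcal M_r$ be the manifold of matrices, or of tensor trains, of rank $r$, and let $\mathcal M_{\le r}$ be its closure. Dynamical low-rank approximation [16] replaces the equation

$$\dot A=F(t,A),\qquad 0\le t\le1, \tag{1.1}$$

by

$$\dot Y=P_YF(t,Y),\qquad Y\in\mathcal M_r, \tag{1.2}$$

where $P_Y$ is the orthogonal projector onto the tangent space. Throughout, $F$ is locally bounded, measurable in $t$ and $C^1$ in $Y$, with $\|D_YF\|\le L$. One would like to bound $\|Y-A\|$ by a multiple of the best possible error

$$\varepsilon_r=\max_t\operatorname{dist}(A(t),\mathcal M_{\le r}).$$

The classical bounds of this kind use the curvature of $\mathcal M_r$, which is of order $1/\sigma_r$. They give nothing when the solution starts at a singular point of $\mathcal M_{\le r}$ or passes near one. This includes quantum evolutions that start from a product state.

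Khrulkov and Oseledets [14] showed that the curvature becomes bounded when a matrix is paired with a subspace of its kernel. This suggests that the error might be governed by the lift of the solution to their manifold, and not by $1/\sigma_r$. We prove that this is so for most initial values. The results are as follows.

- **Matrices (Theorem 3.5).** In every compact analytic family of solutions, a random perturbation of size $\varepsilon_r>0$ gives $\|Y-A\|\le C\log^C(3/\delta)\,\varepsilon_r$ with probability at least $1-\delta$. We assume no spectral gap, no lower bound on $\sigma_r$, no extra rank and no smallness of the normal component of $F$. One constant serves all linear autonomous equations of given size and norm, and all initial values.
- **An explicit constant (Theorem 3.1).** For a fixed complexity of the lifted curve, the constant is polynomial in the matrix size.
- **Tensor trains (Theorem 4.1).** For linear nearest-neighbour equations on complex tensor trains, a perturbation of size $\mu\ge\varepsilon_r$ gives an error at most $C\mu$ with probability at least $1-\delta$. This holds for every initial state, and for all $\mu$ outside a set of logarithmic measure at most $C$. Here $C$ depends only on the format, the norms of the interactions and $\delta$.
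- **Counterexamples (Sections 2.1 and 5).** The perturbation cannot be omitted. There is also a $C^\infty$ curve of matrices of rank at most one whose error does not tend to zero with the perturbation.

The constants in Theorems 3.5 and 4.1 are not explicit. All results concern continuous time.

### 1.1. Idea of the proof

An analytic solution has boundedly many critical moments. Away from them its singular values have bounded logarithmic derivatives, and Gronwall's lemma suffices. Near a critical moment a new direction may emerge, and $Y$ may miss it.

The defect of $Y$ in the kernel equation of [14] evolves with no curvature term. Hence $Y$ can miss a direction only while one of its own singular values is much smaller than the error. A monotonicity formula shows that $Y$ must then linger near a saddle, and a volume argument shows that few solutions do so.

For tensor trains we magnify the variety near the singular point. In the limit, (1.2) splits into one matrix problem for each bond.

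## 2. Geometry of the projected equation

Matrices belong to $\mathbb F^{n\times m}$, where $\mathbb F=\mathbb R$ or $\mathbb C$ and $1\le r<m\le n$. We use the Frobenius norm $\|\cdot\|$, its real inner product and the spectral norm $\|\cdot\|_2$. The real dimension of $\mathcal M_r$ is $N$, and densities refer to $N$-dimensional volume. For $Y\in\mathcal M_r$ put

$$\Pi_L=I-YY^+,\quad \Pi_R=I-Y^+Y,\quad P_Y^\perp Z=\Pi_LZ\Pi_R,\quad \sigma=\sigma_r(Y),\quad \mathcal N=P_Y^\perp F(t,Y).$$

Two facts will be used often. First, let $Q$ be a fixed orthogonal projector. Since $YQ$ is tangent at $Y$, we have $\langle YQ,\dot Y\rangle=\langle YQ,F\rangle$, and so

$$\Big|\frac d{dt}\|YQ\|\Big|\le\|FQ\|. \tag{2.1}$$

The same holds for projectors on the left. Second, let $(s,f,g)$ be a singular triple of a matrix $X$ with $\|X-Y\|\le R$. Then $s\|\Pi_Lf\|\le R$ and $s\|\Pi_Rg\|\le R$, so

$$\|P_Y^\perp(fg^*)\|\le\min(1,R^2/s^2). \tag{2.2}$$

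### 2.1. Rank-one matrices

Take $A(t)=te_1e_1^\top+\varepsilon e_2e_2^\top$, $F=\dot A$ and $r=1$. Then $\varepsilon_1\le\varepsilon$. The solution of (1.2) with $Y(0)=A(0)$ is constant, so its final error is $1$.

This behaviour is unstable. Let $A=s\,ab^\top$ for $s\ge0$, and let $Y(0)=\sigma_0uv^\top$, with real unit vectors. Assume that $x_0=a^\top u$ and $y_0=b^\top v$ lie in $(-1,1)$, and put

$$x=x_0\cosh\tau+y_0\sinh\tau,\quad y=y_0\cosh\tau+x_0\sinh\tau,\quad Z^2=1-x_0^2+x^2=1-y_0^2+y^2 .$$

Differentiation shows that the solution is

$$Y=\frac{\sigma_0}{Z}\big(u+(x-x_0)a\big)\big(v+(y-y_0)b\big)^\top,\qquad s=\sigma_0\int_0^\tau Z .$$

As $s/\sigma_0\to\infty$,

$$\frac{a^\top(A-Y)b}{\sigma_0}\to\Lambda=-x_0y_0+(1-x_0^2)(1-y_0^2)\int_0^\infty Z^{-3}d\tau. \tag{2.3}$$

Thus $Y$ follows $A$ with a finite delay when $x_0+y_0\neq0$. By Fatou's lemma, $\Lambda\to\infty$ as $(x_0,y_0)\to0$.

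### 2.2. Volume and random initial values

The Weingarten operator of $\mathcal M_r$ at $Y$ in a normal direction $\nu$ is (see [8])

$$H_{Y,\nu}\xi=\nu\xi^*Y^{+*}+Y^{+*}\xi^*\nu .$$

This formula defines a symmetric real-linear operator which vanishes on the normal space. In singular bases of $Y$ and $\nu$, its nonzero eigenvalues are seen to form pairs $\pm\sigma_j(\nu)/\sigma_i(Y)$. In particular $\mathcal M_r$ is a minimal submanifold [3]. Complex tensor train manifolds are minimal because they are complex submanifolds.

We use two standard properties of a semialgebraic set of dimension $k$ [24]. Its $k$-dimensional volume in any ball of radius $\rho$ is $O(\rho^k)$, and any bounded part of it is covered by $O(\rho^{-k})$ such balls as $\rho\to0$.

**Lemma 2.1.** *Let $\mathcal M_r$ be a matrix manifold as above or a complex tensor train manifold. Let $Y(0)$ have bounded support and density at most $\Delta$. Then (1.2) almost surely has a solution on $[0,1]$, and $Y(t)$ has density at most $e^{NL}\Delta$.*

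*Proof.* By minimality, the divergence of $P_YF$ is the trace of $D_YF$ on the tangent space. Liouville's formula gives the density bound for the solutions that still exist at time $t$.

The set $\mathcal M_{\le r}\setminus\mathcal M_r$ has real codimension at least two. Let $\varrho$ be the distance to it. A bounded part of $\{\varrho\le\rho\}$ has volume $O(\rho^2)$, so $1/\varrho$ is integrable on bounded sets. The solutions are uniformly bounded, so $\int dt/\varrho(Y)$ over the maximal interval of existence has finite expectation. Since $|(\log\varrho)^{\cdot}|\le\|F\|/\varrho$, the distance almost surely stays away from zero. ∎

**Lemma 2.2.** *Let $G$ be uniform in the unit ball of $\mathbb F^{n\times m}$, and let $Y(0)$ be the rank-$r$ truncated SVD of $A(0)+\mu G$. Then $\|Y(0)-A(0)\|\le2\mu+\varepsilon_r$, and $Y(0)$ has density at most $(2n/\mu)^N$.*

*Proof.* The first claim follows from the triangle inequality. Almost every matrix is uniquely $Y+\nu$, with $\nu$ normal at $Y$ and $\|\nu\|_2<\sigma_r(Y)$. The Jacobian of this representation is $|\det(I-H_{Y,\nu})|$, which is at most $1$ by the pairing of eigenvalues.

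Let $k\le2n^2$ be the ambient real dimension and $\omega_k$ the volume of the unit ball. Integration over $\nu$ bounds the density by $\mu^{-N}\omega_{k-N}/\omega_k$. Finally, $\omega_{j-1}/\omega_j\le\sqrt j$ for every $j$. ∎

### 2.3. Lifting curves to the desingularization

We call a bounded matrix curve $X$ **$q$-tame** if $[0,1]$ splits into at most $q$ intervals with the following property. The interior of each has an increasing $C^2$ parametrization $t=t(u)$, $0<u<1$, with $t'\le q$. On it $X=U\Sigma V^*$, where all factors are $C^2$, the matrices $U,V$ are unitary, $\Sigma$ is diagonal with entries $s_i\ge0$, and:

- **(T1)** $\|U'\|_2,\|V'\|_2\le q$.
- **(T2)** Each $s_i'$ vanishes identically or nowhere, and each quotient $s_i'/s_j'$ that is defined is monotone.
- **(T3)** $|s_i'|\le qs_i/\min(u,1-u)$.

Jumps between the intervals are allowed. We say that $X$ has rank at most $r$ if $s_i\equiv0$ for $i>r$. In that case the last $m-r$ columns of $V$ lift $X$ to the manifold of [14], and (T1) bounds the speed of the kernel variable.

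An **analytic family** is a map $A(t;a)$ that is real analytic near $[0,1]\times\mathcal P$, where $\mathcal P$ is a compact cube.

**Lemma 2.3.** *All curves of an analytic family are $q$-tame for one $q$, with decreasingly ordered singular values. For finitely many families over the same cube, the intervals and parametrizations can be chosen in common.*

*Proof.* The family is globally subanalytic. By definable choice it has a globally subanalytic SVD. Cell decomposition [7] gives a bounded number of intervals on which the factors are $C^2$ and all real coordinates of $U$ and $V$ are monotone. Add these coordinates to $t$, with signs that make them nondecreasing, and rescale the sum to $(0,1)$. This parameter $u$ gives (T1) and the bound on $t'$.

Next apply the preparation theorem [19] to $s_i(a,u)$. It gives finitely many cells such that, on each cell whose $u$-fibres are intervals,

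$$s_i=c(a)\,|u-\vartheta(a)|^\alpha\, W(\psi(a,u)),\qquad u\ne\vartheta(a).$$

Here $\psi$ is bounded and has components $c_j(a)|u-\vartheta(a)|^{\alpha_j}$. The function $W$ is analytic and nonzero near the closure of the range of $\psi$. Hence $|s_i'|\le Cs_i/|u-\vartheta(a)|$, which gives (T3) after rescaling each fibre to $(0,1)$.

One more cell decomposition gives (T2). Subdivision and rescaling preserve the other conditions. The same argument applies to several families at once. ∎

## 3. Error estimate for matrices

**Theorem 3.1.** *Let $X$ be a $q$-tame curve of rank at most $r$, let $L\le q$, and let $0<\mu\le\varepsilon$. Suppose that*

$$\sup_t\|X-A\|\le\varepsilon,\qquad\int_0^1\|\dot X-\dot A\|\,dt\le\varepsilon,\qquad \|Y(0)-A(0)\|\le\varepsilon,$$

*and that $Y(0)$ has density at most $\mu^{-N}$. Then, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\max_t\|Y-A\|\le\Big(nq\log\frac{3\varepsilon}{\mu\delta}\Big)^{C_0q^3}\varepsilon,$$

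*where $C_0$ is an absolute constant.*

In the proof, $C_0$ denotes absolute constants. The letters $C$ and $c$ denote positive numbers with $C,1/c\le(nq)^{C_0}$.

### 3.1. Reduction to a diagonal curve

Fix one interval of the tame decomposition, use $u$ as time, and replace $Y$ by $U^*YV$. The extra terms in the equation are tangent. So it keeps the form (1.2), with a new field $F$ of Lipschitz constant at most $3q^2$. The density bound is unchanged.

Now $X=\sum_{i\le r}s_iE_i$ with $E_i=e_ie_i^*$. Put $G=F(u,Y)-X'$. Then

$$(Y-X)'=G-\mathcal N,\qquad \|G\|\le3q^2\|Y-X\|+f(u),\qquad\int f\le2q\varepsilon, \tag{3.1}$$

where $f=\|X'-F(u,X)\|$. Define

$$\theta=1+\|\Pi_LFY^+\|+\|Y^+F\Pi_R\|+\sigma\|Y^+FY^+\| .$$

We have $\Pi_L'=-\Pi_LFY^+-(\Pi_LFY^+)^*$, a similar formula for $\Pi_R'$, and

$$(Y^+)'=-Y^+FY^++Y^+(\Pi_LFY^+)^*+(Y^+F\Pi_R)^*Y^+ .$$

Consequently

$$\|\Pi_L'\|,\|\Pi_R'\|\le2\theta,\qquad\|(Y^+)'\|\le\theta/\sigma,\qquad|\sigma'|\le\theta\sigma. \tag{3.2}$$

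### 3.2. Probability of a stall

Fix $R\ge\varepsilon$ and $\ell\ge C$, with $C$ sufficiently large, and put $\beta=\ell^{-2}$. Consider an interval $[u_0,u_1]\subset(0,1)$ on which $\|Y-X\|\le R$, with $\sigma_0=\sigma(u_0)\le R$. We call it a **stall** if, for some matrix $\nu$ with $\|\nu\|=1$,

$$\int\|\mathcal N\|=\ell\sigma_0,\qquad\int\big\|\mathcal N-\|\mathcal N\|\nu\big\|\le\beta\ell\sigma_0,\qquad\int\theta\le\beta .$$

**Lemma 3.2.** *The probability that $Y$ has a stall is at most $(C\ell e^qR/\mu)^{C_0n^2}e^{-c\ell}$.*

*Proof. Discretization.* By (3.2), on a stall $s\le\sigma\le4s$ for some $s=2^{-k}R$ with $k\ge0$. By (2.2) and (3.1),

$$\|\mathcal N\|\le\sum_i|s_i'|\min(1,R^2/s_i^2)+CR+f .$$

The right side does not depend on $Y$, and its integral is at most $CR$. Choose a grid of at most $CR/s$ times between which its integral is at most $s$. Start the stall at its first grid point $u_*$, and replace $\nu$ by a point of a fixed $\beta$-net of the unit sphere. On $[u_*,u_1]$ we then have

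$$\frac{\ell s}2\le\int\|\mathcal N\|\le4\ell s,\qquad\int\big\|\mathcal N-\|\mathcal N\|\nu\big\|\le8\beta\ell s,\qquad\int\theta\le\beta. \tag{3.3}$$

The point $Y(u_*)$ is within $4s$ of the part of $\mathcal M_{r-1}$ that lies in the ball of radius $5R$ about $X(u_*)$. Let $N'=\dim\mathcal M_{r-1}$, so that $N'\le N-3$. Sort the matrices of $\mathcal M_{r-1}$ by the position of an $(r-1)\times(r-1)$ submatrix of maximal volume [9]. There are at most $4^n$ classes.

By Cramer's rule, a matrix of a given class satisfies $[-a,I]Y=0$ and $Y[-b;I]=0$ after a permutation, where the entries of $a,b$ have modulus at most $1$. For two such matrices, $[-\tilde a,I](\tilde Y-Y)[-b;I]=0$. So each class is a $C$-Lipschitz graph over $N'$ real coordinates.

It follows that the possible values of $Y(u_*)$ are covered by $(C\ell)^{C_0n^2}(R/s)^{N'}$ closed cells in $\{s\le\sigma\le4s\}$, each of diameter at most $\beta s$.

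*One cell.* Fix $s,u_*,\nu$ and a cell. Let $\mathcal E$ be the set of its points whose solutions satisfy (3.3) for some $u_1$. This set is $\sigma$-compact. If it is nonempty, choose $Y_0\in\mathcal E$.

Along all these solutions, by (3.2) and the size of the cell, the projectors stay within $C\beta$ of those of $Y_0$. The pseudoinverses stay within $C\beta/s$ of $Y_0^+$. Since $\mathcal N$ is normal at $Y$, (3.3) gives $\|\nu-\nu_0\|\le C\beta$ for $\nu_0=P^\perp_{Y_0}\nu$. The largest eigenvalue $\lambda$ of $H=H_{Y_0,\nu_0}$ is therefore at least $c/s$. Let $\zeta$ be a corresponding unit eigenvector.

Take two solutions $Y,\tilde Y$ starting in $\mathcal E$, where $Y$ has the earlier end time $u_1$. Put $\xi=\tilde Y-Y$ and $F=F(u,Y)$. The identities $\tilde\Pi_L=\tilde\Pi_L(\Pi_L-\xi Y^+)$ and $\tilde\Pi_R=(\Pi_R-Y^+\xi)\tilde\Pi_R$ give

$$P^\perp_{\tilde Y}F=P^\perp_{\tilde Y}\big(\mathcal N-\xi Y^+F\Pi_R-\Pi_LFY^+\xi+\xi Y^+FY^+\xi\big).$$

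Hence $\|\xi'-P_{\tilde Y}\mathcal N\|\le C\theta\|\xi\|$ while $\|\xi\|\le s$. Since $\|P_{\tilde Y}\mathcal N\|\le C\beta\|\mathcal N\|$, we get $\|\xi\|\le C\beta\ell s<s$ on all of $[u_*,u_1]$.

From $Y^*\mathcal N=0$ and $\mathcal NY^*=0$ we also have

$$P_{\tilde Y}\mathcal N=\tilde Y^{+*}\xi^*\mathcal N+\tilde\Pi_L\mathcal N\xi^*\tilde Y^{+*}.$$

Together with (3.3), this gives

$$\big\|\xi'-\|\mathcal N\|H\xi\big\|\le\chi(u)\|\xi\|,\qquad\int\chi\le C\beta\ell\le1/10 .$$

Put $z=\xi\exp(-\lambda\int_{u_*}^u\|\mathcal N\|)$. Then $\|z\|'\le\chi\|z\|$ and $|\langle z,\zeta\rangle'|\le\chi\|z\|$.

Because $\tilde\Pi_L\xi\Pi_R=0$, the projector $P_{Y_0}$ shrinks distances in the cell by a factor of at most two. If $P_{Y_0}\xi(u_*)$ is parallel to $\zeta$, we conclude that $\|z(u_1)\|\ge\|\xi(u_*)\|/4$. Therefore $\|\xi(u_*)\|\le4se^{-c\ell}$.

Thus $P_{Y_0}\mathcal E$ meets each line parallel to $\zeta$ in a set of diameter at most $4se^{-c\ell}$. By Fubini's theorem, $\operatorname{vol}\mathcal E\le(Cs)^Ne^{-c\ell}$.

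*Summation.* Multiply by the density bound $(e^q/\mu)^N$ and sum over cells, net points, grid points and scales. The sum over scales is $\sum_s(R/s)^{N'+1}s^N\le2R^N$. ∎

### 3.3. A bounded function of singular values

For $\eta>0$ let $c_x=\eta/\sqrt{x^2+\eta^2}$ and $\varphi(x)=xc_x$. Let $\varphi(Y)$ be obtained by applying $\varphi$ to the singular values. Up to scaling, this is the function $S(S^2+I)^{-1/2}$ in the tangent basis of [14].

Write $\hat Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$. In an eigenbasis of $\hat Y$, with eigenvalues $x_a$, the Daleckii–Krein formula [2] gives

$$|Z|_Y^2:=\langle Z,D\varphi(Y)Z\rangle=\frac12\sum_{a,b}\varphi[x_a,x_b]\,|\hat Z_{ab}|^2,$$

where $\varphi[x,y]\in(0,1]$ is the divided difference. The operator $D\varphi(Y)$ is symmetric, commutes with $P_Y$, and is the identity on the normal space.

**Lemma 3.3.** *If $\sigma\le2\eta$, then*

$$\sigma\|\Pi_LZY^+\|+\sigma\|Y^+Z\Pi_R\|+\sigma^2\|Y^+ZY^+\|\le C|P_YZ|_Y,\qquad \sigma\|\Pi_LZY^+\tilde Z\Pi_R\|\le C|P_YZ|_Y|P_Y\tilde Z|_Y. \tag{3.4}$$

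*If $\eta\le R$ and $\|Y-X\|\le R$, then for any value of $\sigma$*

$$|E_i|_Y\le Cw_i,\qquad w_i=\min(1,R/s_i)^{3/2}. \tag{3.5}$$

*Proof.* For $x=\eta\tan a$ and $y=\eta\tan b$,

$$\varphi[x,y]=c_xc_y\frac{\cos\frac{a+b}2}{\cos\frac{a-b}2}\ge c_xc_y\frac{c_x+c_y}2\ge c_x^2c_y^2 .$$

Also $\varphi[x,0]=c_x$. If $\sigma\le2\eta$, every nonzero eigenvalue satisfies $\sigma/|x|\le\sqrt5\,c_x$. These facts and the Cauchy–Schwarz inequality give (3.4).

For (3.5) we may assume $s=s_i>R$. Write $\hat E_i=z_+z_+^*-z_-z_-^*$ with $z_\pm=(e_i,\pm e_i)/\sqrt2$. Since $\|(\hat Y-s)z_+\|\le R$, the spectral measure $\pi$ of $z_+$ gives mass at most $4R^2/s^2$ to $\{x<s/2\}$.

If $x,y\ge s/2$, then $\varphi[x,y]\le(2\eta/s)^3$. In general $\varphi[x,y]\le4\eta/|x|$, as one sees by separating the cases $|x-y|\ge|x|/2$ and $|x-y|<|x|/2$. Hence

$$\iint\varphi[x,y]\,d\pi\,d\pi\le C\Big(\frac{\eta^3}{s^3}+\frac{\eta R^2}{s^3}+\frac{R^4}{s^4}\Big)\le Cw_i^2 .$$

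The same holds for $z_-$, and the triangle inequality gives (3.5). ∎

### 3.4. Short time intervals

**Lemma 3.4.** *Let $J\subset(0,1)$ be an interval of length at most $\tau<1$ on which $\|Y-X\|\le R$ and there is no stall. Suppose that $\varepsilon\le\tau R$, and that $\|Y-X\|\le\tau R$ at the left end of $J$. Then $\|Y-X\|\le C\ell^3\tau^{1/56}R$ on $J$.*

*Proof.* By (3.1), $\int_J\|G\|\le C\tau R$, and it suffices to estimate $\int_J\|\mathcal N\|$. Put $\eta=\tau^{1/2}R$.

*Times with $\sigma>\eta$.* Let $Q$ project onto the last $m-r$ coordinates, so that $XQ=X'Q=0$. By (2.1), $\|YQ\|\le C\tau R$. The projectors $Q$ and $\Pi_R$ have equal rank, so

$$\|\Pi_R(I-Q)\|_2=\|Y^+YQ\|_2\le C\tau^{1/2}.$$

With (2.2), this gives $\|P_Y^\perp E_i\|\le\min(C\tau^{1/2},R^2/s_i^2)$. Each $s_i$ is monotone, so these times contribute at most $C\tau^{1/4}R$.

*A monotonicity formula.* Put $B=\tau^{-1/7}$. Split $J$ into at most $r+1$ intervals on which $\mathcal I=\{i\le r:s_i\le BR\}$ is constant. It is enough to give a uniform bound on compact subintervals of these. Define

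$$h=\sum_{i\in\mathcal I}|s_i'|w_i,\qquad g=\|G\|+\sum_{i\notin\mathcal I}|s_i'|w_i,\qquad k=\frac1h\sum_{i\in\mathcal I}s_i'E_i .$$

Then $\int h\le CR$ and $\int g\le C\tau^{1/14}R$. If $h\equiv0$, then $\|\mathcal N\|\le g$ and we are done. Otherwise $h>0$ by (T2), and (3.5) gives

$$|k|_Y\le C,\qquad|F-hk|_Y\le Cg .$$

By (T2), the quotients $a_i=s_i'/\sum_{j\in\mathcal I}|s_j'|$, $i\in\mathcal I$, have variation at most $r$. The entries of $k$ are $a_i/\sum_j|a_j|w_j$. The weights are monotone, and the denominator is at least $B^{-3/2}$. Therefore $\sup\|k\|+\int\|k'\|\le CB^3$.

With $v=|P_Yk|_Y$ we have

$$\langle k,\varphi(Y)\rangle'\ge hv^2-Cg-C\eta\|k'\| .$$

Since $\|\varphi(Y)\|\le C\eta$ and $B^3\eta=\tau^{1/14}R$, integration gives $\int hv^2\le C\tau^{1/14}R$. By the Cauchy–Schwarz inequality, the function $\psi=hv+g+\eta(1+\|k'\|)$ satisfies

$$\int\psi\le C\tau^{1/28}R. \tag{3.6}$$

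*Times with $\sigma\le\eta$.* Put $k^\perp=P_Y^\perp k$. Then $\|k^\perp\|\le C$ and $\|\mathcal N-hk^\perp\|\le Cg$. Differentiate $\Pi_Lk\Pi_R$, and use (3.4) together with $|P_YF|_Y\le hv+Cg$. This gives

$$\theta+\|(k^\perp)'\|\le C\psi/\sigma\qquad\text{whenever }\sigma\le2\eta. \tag{3.7}$$

Let $\rho=\tau^{1/56}$. The times with $\|k^\perp\|<\rho$ contribute at most $C\rho R$. Call a time bad if $\sigma\le\eta$ and $\|k^\perp\|\ge\rho$.

From the first bad time $u_0$, run until $\int\|\mathcal N\|=\ell\sigma_0$, where $\sigma_0=\sigma(u_0)$. Repeat from the next bad time. Since $\sigma$ has a positive minimum, finitely many such windows cover the bad times. Only the last may be incomplete, and it contributes at most $\ell\eta$.

Suppose that a complete window has $\int\psi\le c\beta\rho\sigma_0$, with $c$ sufficiently small. By (3.2), (3.7) and continuity, on this window

$$\sigma_0/2\le\sigma\le2\sigma_0,\qquad\int\theta\le\beta,\qquad\|k^\perp-k^\perp(u_0)\|\le\beta\rho/8 .$$

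For $\nu=k^\perp(u_0)/\|k^\perp(u_0)\|$ it follows that

$$\big\|\mathcal N-\|\mathcal N\|\nu\big\|\le2\|\mathcal N-hk^\perp(u_0)\|\le\tfrac\beta2\|\mathcal N\|+Cg .$$

So the window is a stall, which is excluded.

Every complete window therefore satisfies $\int\|\mathcal N\|\le C\ell^3\rho^{-1}\int\psi$. Summing and using (3.6) finishes the proof. ∎

### 3.5. Quasi-optimality

*Proof of Theorem 3.1.* Take $\tau=(2C\ell^3)^{-56}$, with $C\ge1$ from Lemma 3.4, and put $e=\|Y-X\|$. Suppose first that there are no stalls.

Consider $(0,\tau]$ or $[1-\tau,1)$, and let $e_0$ be the error at its left end. Lemma 3.4 with $R=(e_0+\varepsilon)/\tau$ shows that $e$ cannot reach $R$ on this interval.

On $[\tau,1-\tau]$, (T3) gives $X'=\Gamma X$ with $\|\Gamma\|_2\le q/\min(u,1-u)$. Since $P_Y^\perp(\Gamma Y)=0$,

$$e'\le\Big(6q^2+\frac q{\min(u,1-u)}\Big)e+2f .$$

The Gronwall factor is at most $\exp(6q^2)\tau^{-2q}$.

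The jumps of $X$ are at most $2\varepsilon$. Combining all intervals, the errors and the radii $R$ used above are smaller than $R_*=(nq\ell)^{C_0q^3}\varepsilon$. It is therefore enough to exclude stalls with $R=R_*$.

Choose $\ell=(nq)^{C_1}\log(3\varepsilon/(\mu\delta))$, with a large absolute constant $C_1$. By Lemma 3.2, such stalls have total probability at most $\delta$. Existence of the solution follows from Lemma 2.1. ∎

**Theorem 3.5.** *For every analytic family in $\mathbb F^{n\times m}$ and every $L$ there is a constant $C$ with the following property. Let a curve $A$ of the family solve (1.1). Let $1\le r<m$, $\mu>0$ and $0<\delta<1$, and choose $Y(0)$ as in Lemma 2.2. Then, with probability at least $1-\delta$,*

$$\max_t\|Y-A\|\le C(\varepsilon_r+\mu)\log^C\frac{3(\varepsilon_r+\mu)}{\mu\delta}.$$

*Proof.* Truncate the SVD from Lemma 2.3 to rank $r$. This gives a $q$-tame curve $X$ with $\|X-A\|\le\varepsilon_r$, and we may assume $q\ge L$. The discarded singular values are monotone on each interval, so $\int\|\dot X-\dot A\|\le q(2q+n)\varepsilon_r$. Now apply Lemma 2.2 and Theorem 3.1. ∎

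The choice $\mu=\varepsilon_r$ gives quasi-optimality, and a smaller perturbation costs only a power of $\log(\varepsilon_r/\mu)$. The solutions of all equations $\dot A=\mathcal LA+B$ with $\|\mathcal L\|\le L$ and $\|A(0)\|,\|B\|\le1$ lie in one analytic family. By scaling, one constant $C(n,L)$ serves all $A(0)$ and $B$.

## 4. Tensor trains

### 4.1. Statement of the result

A tensor in $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_d}$ is regarded at bond $b$ as a matrix whose rows correspond to the first $b$ modes. Let $\mathcal M_r$ consist of the tensors with rank $r_b$ at each bond, and put $r_0=r_d=1$.

We use the following standard facts [11, 22]. The set $\mathcal M_r$ is nonempty exactly when $r_b\le n_br_{b-1}$ and $r_{b-1}\le n_br_b$ for all $b$. It is then a complex manifold of complex dimension

$$\sum_{i=1}^dn_ir_{i-1}r_i-\sum_{i=1}^{d-1}r_i^2, \tag{4.1}$$

and its closure consists of all tensors with ranks at most $r_b$.

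Let $F(Y)=\mathcal HY$ with $\mathcal H=\sum_bh_b$, where $h_b$ is a linear operator on modes $b$ and $b+1$. For skew-Hermitian $h_b$, equation (1.2) is the one-site time-dependent variational principle for a quantum chain [10].

We choose $Y(0)$ uniformly in $\{Y\in\mathcal M_r:\|Y-A(0)\|\le2\mu\}$, where $\mu>0$ and $\mu\ge\varepsilon_r$. By Lelong's inequality [5], a complex variety of pure real dimension $N$ has volume at least $\omega_N\mu^N$ in a ball of radius $\mu$ centred on it. So the density of $Y(0)$ is $O(\mu^{-N})$.

**Theorem 4.1.** *Fix the mode sizes, admissible ranks, a bound on the norms $\|h_b\|_2$, and $\delta\in(0,1)$. There is a constant $C$ with the following property. For every such $\mathcal H$ and every $A(0)$ there is a set $\mathcal E\subset(0,\infty)$ with $\int_{\mathcal E}d\mu/\mu\le C$ such that, for all $\mu\ge\varepsilon_r$ outside $\mathcal E$,*

$$\mathbb P\big(\max_t\|Y-A\|\le C\mu\big)\ge1-\delta .$$

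In particular, if $\varepsilon_r>0$, one may draw $\log(\mu/\varepsilon_r)$ uniformly from $[0,C/\delta]$. The error is then at most $Ce^{C/\delta}\varepsilon_r$ with probability at least $1-2\delta$.

The rest of this section is the proof. Constants may now depend on all the fixed data. By scaling, assume $\|A(0)\|\le1$.

Let $P_b^\perp$ be the matrix normal projector of $Y$ at bond $b$. Its range is normal to $\mathcal M_r$, and it annihilates $h_aY$ for $a\ne b$. Also, $h_bY-P_b^\perp h_bY$ is a sum of variations of cores $b$ and $b+1$, so it is tangent. We obtain the known formula (see [10, 18])

$$P_Y\mathcal HY=\mathcal HY-\sum_bP_b^\perp\mathcal HY. \tag{4.2}$$

### 4.2. Magnification near a singular point

Apply Lemma 2.3 to all unfoldings. On each interval it gives a parameter $u$ and decompositions $A=\sum_is_{b,i}\,f_{b,i}\otimes g_{b,i}$.

For $K\ge2$, let $m_K(\mu)$ be the length of $\{u:\mu/K\le s_{b,i}(u)\le K\mu\}$, summed over $b$, $i$ and the intervals. By Fubini's theorem, $\int m_K\,d\mu/\mu\le C\log K$. Hence

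$$\mathcal E_K=\{\mu>0:\ m_K(\mu)>1/K\ \text{ or }\ \varepsilon_r\le\mu\le K\varepsilon_r\}$$

has logarithmic measure at most $CK\log K$.

Suppose the theorem is false. Then there is a sequence of problems and of levels $\mu_j\ge\varepsilon_r$, with $\mu_j\notin\mathcal E_j$, whose errors exceed $j\mu_j$ with probability greater than $\delta$. We pass to subsequences freely and usually omit the index $j$. Put

$$D=(Y-A)/\mu,\qquad e=\|D\|,\qquad x_{b,i}=s_{b,i}/\mu .$$

We may assume that the number of intervals is fixed. On each interval take as time the sum $u+\sum\pm\arctan x_{b,i}$, with signs that make every term nondecreasing. Rescale the intervals to unit length and concatenate them. Call the resulting time $\omega$; primes now denote $d/d\omega$.

On each interval, $u$ and $\arctan x_{b,i}$ are uniformly Lipschitz, so we may assume that they converge uniformly. The limits $x_{b,i}$ are monotone and take values in $[0,\infty]$. They vanish for $i>r_b$.

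At each bond,

$$A'=\Gamma_1A+A\Gamma_2+\mu\sum_ix_{b,i}'\,f_{b,i}\otimes g_{b,i},\qquad\Gamma_1,\Gamma_2=O(u'). \tag{4.3}$$

Since $P_b^\perp(\Gamma_1Y+Y\Gamma_2)=0$, formulas (4.2) and (2.2) give

$$D'=-\sum_{b,i}x_{b,i}'P_b^\perp(f_{b,i}\otimes g_{b,i})+O(u'e), \tag{4.4}$$

$$\|D'\|\le Ce+\sum_{b,i}|x_{b,i}'|\min(1,e^2/x_{b,i}^2)\le C(1+e^2). \tag{4.5}$$

The random functions $\arctan e$ are thus uniformly Lipschitz, and we may assume that they converge in law. The limit starts below $\pi/2$ and reaches $\pi/2$ with probability at least $\delta$.

Call a time *critical* if some limit $x_{b,i}$ is finite just before it and tends to infinity there. There are finitely many critical times, and they are not random. Just before any other time, each limit $x_{b,i}$ is bounded or identically infinite. In the integral of (4.5), the bounded ones contribute at most a constant. The infinite ones contribute nothing in the limit, as long as $e$ is finite. By Gronwall's lemma, the limit of $e$ can first become infinite only at a critical time.

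Let $\omega_*$ be the first critical time at which this happens with positive probability. Choose $\omega_0<\omega_*$ in the interior of the same interval, so close that on $J=[\omega_0,\omega_*)$:

- each limit $x_{b,i}$ is finite throughout or infinite throughout;
- one of them is finite and positive throughout.

Because $\mu_j\notin\mathcal E_j$, the increment of $u$ on every compact part of $J$ tends to zero. We may therefore assume that the singular vectors converge there to constant vectors.

The random tensors $D(\omega_0)$ are tight, so we may assume that they converge in law, jointly with $\arctan e$. By Lemma 2.1 and the volume bound in Section 2.2, the limit law gives mass at most $C\rho^N$ to each ball of radius $\rho$. Hence it vanishes on sets of zero $N$-dimensional Hausdorff measure.

By Skorokhod's representation theorem, a contradiction will follow once we prove this statement:

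> If $D(\omega_0)$ converges to a point outside a certain set of zero $N$-dimensional Hausdorff measure, then the limit of $e$ is bounded on $J$.

On compact parts of $J$, the functions $D$ are then bounded, by the choice of $\omega_*$, and uniformly Lipschitz by (4.5). We may take their limit along a subsequence.

### 4.3. The limit equation

Let $k_b$ be the number of infinite limits at bond $b$, and put $p_b=r_b-k_b$. Let $U_b$ and $V_b$ be the spans of the first $k_b$ limiting left and right singular vectors, with $U_0=V_d=\mathbb C$. Let $\mathsf L_b$ and $\mathsf R_b$ project onto $U_b^\perp$ and $V_b^\perp$ in the corresponding modes, and put $Q_b=\mathsf L_b\mathsf R_b$. The superscript $j$ denotes the same objects before the limit.

Since $\mathsf L^j_{b-1}A=O(\mu)$, we have $\mathsf L^j_{b-1}f_{b,i}=O(1/x_{b,i})$. With the symmetric estimate, this gives

$$U_b\subset U_{b-1}\otimes\mathbb C^{n_b},\qquad V_b\subset\mathbb C^{n_{b+1}}\otimes V_{b+1}.$$

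Consequently

$$Q_aQ_b=Q_bQ_a=\mathsf L_a\mathsf R_b\qquad(a<b). \tag{4.6}$$

Define $S_b=\sum_{i>k_b}x_{b,i}\,f_{b,i}\otimes g_{b,i}$ and $K_b=S_b'$. We claim that if $x_{b,i}$ is finite and not constant on $J$, then

$$f_{b,i}\in U_{b-1}\otimes\mathbb C^{n_b},\qquad g_{b,i}\in\mathbb C^{n_{b+1}}\otimes V_{b+1}. \tag{4.7}$$

Indeed, the operators $h_a$ with $a\neq b$ act on one side of bond $b$. So (4.3) also holds with $t'h_bA$ on the left, for other matrices $\Gamma_1,\Gamma_2=O(u')$. Apply $\mathsf L^j_{b-1}$, which commutes with $h_b$, and take the component along $g_{b,i}$. This gives $|x_{b,i}'|\,\|\mathsf L^j_{b-1}f_{b,i}\|=O(u')$ on compact parts of $J$. Integration proves the first inclusion, and the second is symmetric. In particular, $Q_aK_b=0$ for $a\ne b$.

Next consider any tensors $A+\mu T_j$ with $T_j\to T$. Every limit of their column spaces at bond $b$ contains

$$U_b\oplus\operatorname{range}(S_b+Q_bT). \tag{4.8}$$

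To see this, take their components along $g_{b,i}$ and divide by $s_{b,i}$ for $i\le k_b$. Then take their components along vectors orthogonal to $V_b^j$ and divide by $\mu$. The same holds for the right spaces.

The TT-SVD [22] gives tensors with ranks at most $k_b$ within $O(\mu)$ of $A(\omega_0)$. By (4.8), there is a tensor $S$ with $Q_bS=S_b(\omega_0)$ for all $b$. Put

$$Z=D+S+\sum_b\int_{\omega_0}^\omega K_b,\qquad Z_b=Q_bZ=S_b+Q_bD .$$

Applying (4.8) to $Y$ shows that $Z_b$ has rank at most $p_b$ at bond $b$.

While all these ranks equal $p_b$, (4.8) determines the limits of the projectors $P_b^\perp$, and their convergence is locally uniform. In (4.4), the terms with $i\le k_b$ and the remainder tend to zero in $L^1$ on compact sets. The other derivatives $x_{b,i}'$ are locally bounded and converge weakly. Thus

$$D'=-\sum_bP^\perp_{Z_b}K_b,\qquad Z'=\sum_bP_{Z_b}K_b, \tag{4.9}$$

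where $P_{Z_b}$ is the matrix tangent projector at bond $b$.

### 4.4. Separation of the bonds

**Lemma 4.2.** *As long as all $Z_b$ have rank $p_b$, the singular values of $Z_b$ and the norm $\|P^\perp_{Z_b}K_b\|$ are the same as for the solution of the matrix problem*

$$W'=P_WK_b,\qquad W(\omega_0)=Z_b(\omega_0). \tag{4.10}$$

*Proof.* Let $a<b$. At bond $a$ we have

$$P_{Z_a}K_a=Z_aZ_a^+K_a+\Gamma Z_a,\qquad\Gamma=(I-Z_aZ_a^+)K_aZ_a^+ .$$

Here $\Gamma$ acts on the first $a$ modes, $\Gamma=\mathsf L_a\Gamma\mathsf L_a$, and $\Gamma^*Z_a=0$.

By (4.6), $Q_b$ acts as $\mathsf R_b$ on the range of $Q_a$, and $\mathsf R_bZ_a=\mathsf L_aZ_b$. By (4.7), $\mathsf R_bK_a=0$. Therefore

$$Q_bP_{Z_a}K_a=\Gamma Z_b=(\Gamma-\Gamma^*)Z_b .$$

By (4.7), the operator $\Gamma-\Gamma^*$ annihilates all vectors $f_{b,i}$ that occur in $K_b$. The terms with $a>b$ act in the same way on the right. So

$$Z_b'=P_{Z_b}K_b+\Omega_1Z_b+Z_b\Omega_2,$$

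where $\Omega_1,\Omega_2$ are skew-Hermitian and generate unitary matrices that fix the singular vectors of $K_b$. Removing these unitary factors gives (4.10). ∎

**Lemma 4.3.** *Among the tensors $Z(\omega_0)$ with $\operatorname{rank}Z_b\le p_b$ for all $b$, all but a set of zero $N$-dimensional Hausdorff measure have the following property. For each $b$, the solution of (4.10) exists on $J$ with rank $p_b$, and $\int_J\|P_W^\perp K_b\|<\infty$.*

*Proof.* Let $p_i'$ be the rank of $Z_i$, and put $r_i'=k_i+p_i'$. Let $\tilde U_i$ be the sum of $U_i$ and the left space of $Z_i$, and define $\tilde V_i$ symmetrically. The identity $\mathsf L_{i-1}Z_i=\mathsf R_iZ_{i-1}$ shows that these spaces are nested in the same way as $U_i$ and $V_i$. In particular the ranks $r'$ are admissible or all zero.

Fix $b$. Telescoping the projectors onto the nested spaces shows that $Z$ belongs to the sum of the spaces

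$$\big((\tilde U_{i-1}\otimes\mathbb C^{n_i})\ominus\tilde U_i\big)\otimes V_i\quad(i<b),\qquad U_i\otimes\big((\mathbb C^{n_{i+1}}\otimes\tilde V_{i+1})\ominus\tilde V_i\big)\quad(i>b),$$

and $\tilde U_{b-1}\otimes\mathbb C^{n_b}\otimes\mathbb C^{n_{b+1}}\otimes\tilde V_{b+1}$. Only the last component contributes to $Z_b$, which lies in $E\otimes E'$, where

$$E=(\tilde U_{b-1}\otimes\mathbb C^{n_b})\ominus U_b,\qquad E'=(\mathbb C^{n_{b+1}}\otimes\tilde V_{b+1})\ominus V_b .$$

Thus $Z$ is in the image of a smooth bundle. Its base consists of the choices of $\tilde U_i$ for $i<b$ and $\tilde V_i$ for $i>b$. Its fibre is the product of a linear space and the manifold of rank-$p_b'$ matrices in $E\otimes E'$.

We count its complex dimension. An index $i<b$ contributes $r_i'(n_ir_{i-1}'-r_i')$, from a Grassmannian and a linear component together. An index $i>b$ contributes $r_i'(n_{i+1}r_{i+1}'-r_i')$. The central component contributes $r_b'(n_br_{b-1}'+n_{b+1}r_{b+1}'-r_b')$. The sum is (4.1) for the ranks $r'$.

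For $r'\ne r$ this is less than $N/2$, since $\mathcal M_{r'}$ lies in the boundary of $\mathcal M_r$. Those strata can be discarded. For $r'=r$, Fubini's theorem reduces the lemma to the claim for almost every rank-$p_b$ initial value in a fixed space $E\otimes E'$. This space contains $K_b$ by (4.7).

If $p_b=0$, then $K_b=0$. Otherwise, existence for almost every initial value follows from Lemma 2.1. If $p_b=\min(\dim E,\dim E')$, the normal component is zero.

In the remaining case, keep only the nonconstant terms of $S_b$ and call the result $X$. Replace its coefficients by the functions $x_{b,i}$ of the $j$th problem, keeping the limiting singular vectors. On each compact interval $[\omega_0,\omega_1]\subset J$, this gives a curve $X_j$ of rank at most $p_b$ which is $q$-tame in the rescaled time $u$.

Apply Theorem 3.1 with $A=X_j$, $F=\dot X_j$ and an initial value uniform in a fixed ball. The resulting bound is independent of $j$ and $\omega_1$. The derivatives $X_j'$ are bounded and converge weakly, so the solutions converge to that of (4.10) whenever it exists. By Fatou's lemma the bound holds for $W-X$.

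Let $\omega_1\uparrow\omega_*$, and then let the failure probability tend to zero. We find that $W-X$ is bounded on $J$ for almost every initial value. By (2.2) and the monotonicity of the $x_{b,i}$, the normal component is integrable. ∎

Outside the null set of Lemma 4.3, Lemma 4.2 shows that no $Z_b$ loses rank on $J$. So (4.9) holds on all of $J$, and $\int_J\|D'\|<\infty$. This proves the statement at the end of Section 4.2, and with it Theorem 4.1. ∎

## 5. Behavior in the case of non-analytic curves

**Theorem 5.1.** *For all sufficiently large $n$ there are a $C^\infty$ curve $A$ of real $n\times n$ matrices of rank at most one, a number $c>0$ and a sequence $\mu_k\to0$ with the following property. For $F=\dot A$, $r=1$ and the initial value of Lemma 2.2 with $\mu=\mu_k$,*

$$\mathbb P\big(\|Y(1)-A(1)\|\ge c\big)\ge1/2 .$$

*Proof.* Consider the triangular loop $0\to\alpha ab^\top\to\alpha a'b^\top\to0$. Here $(a,a')$ is a uniformly random orthonormal pair, and $b$ is an independent uniformly random unit vector. Let $Y$ start at $\sigma_0uv^\top$, and let $\kappa$ be the ratio of its initial norm to its final norm.

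By (2.1), $\|Y(I-bb^\top)\|$ is constant on the loop. Hence

$$\mathbb E\kappa^2\le\mathbb E\big(1-(b^\top v)^2\big)^{-1}=\frac{n-2}{n-3}\le2 .$$

Scale to $\alpha=1$ and let $\sigma_0\to0$ with the vectors fixed. After the first side, (2.1) and (2.3) give $A-Y=O(\sigma_0)$ and $a^\top(A-Y)b=\sigma_0(\Lambda+o(1))$.

On the second side $\|A\|\ge2^{-1/2}$ and $\|\Pi_Rb\|\le\sigma_0/\|Y\|$. It follows that $A-Y=O(\sigma_0)$ and $\mathcal Nb=O(\sigma_0^2)$ there. At the end of this side $a^\top A=0$, so $\|a^\top Y\|\ge\sigma_0(\Lambda+o(1))$. On the third side $\|a^\top Y\|$ is constant by (2.1).

For large $n$ the overlaps $x_0,y_0$ are small with high probability, so $\Lambda$ is large. Hence there is $\gamma>0$ such that $\sigma_0/\alpha\le\gamma$ implies $\mathbb P(\kappa>10^{-2})\le10^{-3}$. In that case $\mathbb E\kappa\le1/4$.

For $j\ge1$, place an independent loop with $\alpha=2^{-j}$ on $[1/(j+1),1/j]$. Use rescalings of one smooth parametrization that is flat at the corners. This gives a $C^\infty$ curve with $A(0)=A(1)=0$. For $w_j=2^{-j}/\|Y(1/(j+1))\|$ we have shown that

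$$\mathbb E[w_{j-1}\mid Y(0)\text{ and the earlier loops}]\le w_j/2+3/\gamma .$$

Given $Y(0)\neq0$, we have $w_j\le1$ for all large $j$, uniformly in the loops. Hence $\mathbb E\|Y(1)\|^{-1}\le1+6/\gamma$ for every $\mu$.

By Fatou's lemma, for some fixed curve the expectation over $Y(0)$ stays bounded along a subsequence of $\mu=1/k$. Markov's inequality completes the proof. ∎

## 6. Related work

The closest results are the quasi-optimality estimates of Koch and Lubich [16] and their tensor versions [6, 21], which depend on lower bounds for the retained singular values. Over-approximation with a separated group of small singular values is treated in [16, 20]. The robust estimates for integrators [4, 15] do not depend on singular values, but they assume that the normal component of $F$ is small near the solution. The first example in Section 2.1 shows that this does not follow from low-rank approximability. To our knowledge, no earlier bound for (1.2) in terms of $\varepsilon_r$ avoids both kinds of assumption.

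The kernel desingularization was introduced in optimization in [14] and developed in [23]. Escape from rank-deficient critical points of a low-rank gradient flow is studied in [12].

Several tools are borrowed. The existence argument in Lemma 2.1 follows Aizenman [1]. The comparison of two trajectories in Lemma 3.2 adapts the saddle-escape argument of [13]. The parametrization in Lemma 4.3 is modelled on the tangent cones to tensor train varieties [17].

We have not determined whether the exceptional levels in Theorem 4.1 are necessary, or whether that theorem holds for interactions of longer range.
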